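\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vp}{V^{\mathrm{probe}}}
\newcommand{\Vo}{V^{\mathrm{own}}}

\begin{document}
\begin{center}
{\bf\Large Limits of Learning under User Choice:\\[3pt]
Market-Wide Overspecialization and the Minimax Value of Probing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A platform that trains only on the users who select it can end up far from the best model for the whole population. Narang, Dean, Ratliff and Fazel showed that probing rival models repairs this when suitable rivals are accurate, or when the learner knows which platform each user prefers. We determine what probing can achieve without these conditions. First, we show that accurate rivals need not exist. For any positive level of user loyalty and any $m\ge3$, there is a market in which streaming gradient descent drives all $m$ learners to arbitrarily poor models from every initialization. We then find the minimax risk in stationary regression markets with high-dimensional Gaussian covariates. With market shares $w_1,\dots,w_m$ and unlimited probing, it is of order $\epsilon/\sum_iw_i^3$, where $\epsilon$ is the risk of the best linear model. Weighting each model by its cubed share attains this rate, and no algorithm improves on it. For $m$ equal platforms, probing lowers the minimax risk from order $m^3\epsilon$ to order $m^2\epsilon$. One labeled user drawn from the population achieves the same reduction without any probing.
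\end{abstract}

\section{Introduction}

When several prediction services compete for one population, each is trained on the part that it has already won. Narang, Dean, Ratliff and Fazel \cite{NDRF} study a model in which a user follows a fixed preference with probability $\tau$ and otherwise picks the service with the lowest loss. For $\tau\ge\frac12$, they give a two-learner market in which one learner converges to an arbitrarily poor model. They call this the overspecialization trap. They leave $\tau<\frac12$ unresolved, since the limit may then depend on the initialization.

Their remedy is to \emph{probe}: a learner queries its rivals and trains on the answers. The resulting guarantee depends on the mean squared error of these pseudo-labels, which they bound in four scenarios. Three assume that some rivals are already accurate on the whole population. The fourth assumes knowledge of the entire preference function.

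It is natural to hope that neither assumption is needed. Every user is served by someone, so the rivals have jointly seen the whole population. Moreover, in the example of \cite{NDRF} the second learner is nearly optimal. We ask how much of the market's collective knowledge can be recovered from its models, and answer with matching upper and lower bounds.

\medskip\noindent\textbf{Our Contributions.} We work with linear models and the squared loss.
\begin{enumerate}
\item \textbf{A Trap for the Whole Market:} For every $\tau>0$ and $m\ge3$, all $m$ learners can be arbitrarily poor at the same time, whatever the initialization. No predictor built from their models is safe either (Theorem~\ref{thm:trap}).
\item \textbf{Probing with Market Shares:} If the covariates are anti-concentrated, every stationary market supplies pseudo-labels of error $O(\epsilon/H)$, where $H=\sum_iw_i^3$. Only the shares need to be known (Theorem~\ref{thm:cubic}).
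\item \textbf{The Minimax Value of Probing:} The rate $\epsilon/H$ is optimal, even for a learner with all rival parameters and unlimited data on its own users. If the learner has share $w_1$ and also sees a fixed number $n$ of labeled users from the population, the minimax risk is of order $\epsilon/(H+w_1^{1+2/(n+1)})$. Removing access to the rivals removes the term $H$ (Theorem~\ref{thm:minimax}).
\item \textbf{Reaching the Worst Case:} The order $m^2\epsilon$ for comparable platforms also arises in the plane, at a state that the dynamics reach from every initialization (Theorem~\ref{thm:fan}).
\end{enumerate}

\section{Related Work}

\paragraph{Learning under User Choice.}
Ginart et al.\ \cite{GZKZ} and Dean et al.\ \cite{DCRMF} show that competition for users leads to specialization. Su and Dean \cite{SD} introduce the streaming algorithm studied here and prove convergence to stationary points; we use their descent argument. Our model comes from \cite{NDRF}, which is the closest work. That paper gives sufficient conditions for probing to succeed. We know of no earlier minimax lower bound for probing in this model.

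\paragraph{Combining Specialists.}
Mansour, Mohri and Rostamizadeh \cite{MMR} show that fixed convex combinations of source predictors can fail, while weighting by the source densities succeeds. In our setting the source distributions are unknown and only their masses are available. The lower bounds cover all predictors, including nonlinear ones.

\paragraph{Regression from a Fraction of the Data.}
Anti-concentration is central to list-decodable regression \cite{KKK}. With an $\alpha$ fraction of Gaussian inliers and noise level $\sigma$, Diakonikolas et al.\ \cite{DKPPS} determine the optimal error to be $\sigma/\alpha$ up to logarithms. Our problem differs in that all observations are genuine, the linear model may be misspecified, and several fitted models share one error budget. Supplementing biased data with a few trusted samples is in the spirit of semi-verified learning \cite{CSV}.

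\paragraph{Quantization and Gaussian Minima.}
The cube in $H$ is the familiar cubic error of a quantizer cell \cite{GN}. Related estimates for minima of Gaussian variables appear in \cite{GLSW}. Our Gaussian construction is a random quantizer whose cell masses are fixed by competing exponential clocks, a standard device (see, e.g., \cite{LE}). Our planar construction uses equally spaced lines, the configuration that Kunisky \cite{Kun} proposed as extremal for Gaussian minima.

\section{Problem Setting}

\subsection{Users and Platform Choice}

A user is a pair $z=(x,y)\in\R^d\times\R$ drawn from a distribution $\cP$ with finite second moments and covariate marginal $\cP_X$. There are $m\ge2$ learners with parameters $\Theta=(\theta_1,\dots,\theta_m)$, and the loss is $\ell(z;\theta)=(y-x^\top\theta)^2$. Each user has a preferred learner $\pi(z)\in[m]$. Without an argument, $\pi$ denotes the usual constant.

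\begin{definition}[User selection \cite{NDRF}]
With probability $\tau$, user $z$ selects $\pi(z)$. Otherwise the user selects a learner of minimal loss. Ties go to $\pi(z)$ if it is a minimizer, and to the minimizer of least index if it is not.
\end{definition}

The tie rule is our convention. A \emph{market} consists of $\cP$, $\pi(\cdot)$ and $\tau$. Let $\cO_i(\Theta)$ be the sub-probability measure of the users who select learner $i$. Its mass $w_i(\Theta)$ is the \emph{share} of that learner. We write $\E_{\cO_i}$ for the unnormalized integral, and note that $\sum_i\cO_i(\Theta)=\cP$.

\subsection{Dynamics and Risk}

In Multi-learner Streaming Gradient Descent (MSGD) \cite{SD}, an independent user $z^t\sim\cP$ arrives in round $t$. The selected learner $i$ sets $\theta_i^{t+1}=\theta_i^t-\eta_t\nabla\ell(z^t;\theta_i^t)$, and the others do not move.

\begin{assumption}\label{ass:steps}
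The step sizes are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{assumption}

We call $\Theta$ \emph{stationary} if the expected update vanishes:
\begin{equation}\label{eq:stat}
\E_{\cO_i(\Theta)}\big[x(y-x^\top\theta_i)\big]=0\qquad\text{for all }i.
\end{equation}
Under the regularity conditions of \cite{SD,NDRF}, this says that $\nabla f(\Theta)=0$ for the potential
\[
f(\Theta)=\sum_i\E_{\cO_i(\Theta)}\ell(z;\theta_i)
=\tau\,\E\,\ell(z;\theta_{\pi(z)})+(1-\tau)\,\E\min_i\ell(z;\theta_i).
\]
We call $\Theta$ an \emph{exact fit} if $y=x^\top\theta_{\pi(z)}$ almost surely. At an exact fit, every user stays with the preferred learner. Hence $\Theta$ is stationary and minimizes $f$, for every $\tau$.

The population risk of a predictor $h:\R^d\to\R$ is $\Risk(h)=\E(y-h(x))^2$. We write $\Risk(\theta)$ for linear predictors, $\theta^\star$ for a best linear predictor, and $\epsilon=\Risk(\theta^\star)$.

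\section{Overspecialization of the Whole Market}

Our first result extends Theorem~2 of \cite{NDRF} from $\tau\ge\frac12$ to every $\tau>0$, and from one poor learner to all of them.

\begin{restatable}{theorem}{trapthm}\label{thm:trap}
Let Assumption~\ref{ass:steps} hold. Fix $m\ge3$, $\tau\in(0,1]$ and $0<\epsilon_0<\Gamma$. There are two markets with $d=2$, bounded data and $\epsilon\le\epsilon_0$ such that:
\begin{enumerate}
\item Each has a unique stationary point $\bar\Theta$, and MSGD converges to it almost surely from every initialization.
\item In each market, $\Risk(\bar\theta_i)\ge\Gamma$ for every $i\in[m]$.
\item The markets have the same $\cP_X$, the same $\bar\Theta$ and the same shares at $\bar\Theta$. Every predictor has risk at least $\Gamma$ in one of them.
\end{enumerate}
\end{restatable}

For small $\tau$, one might expect quality-driven users to pull learners away from their niches. The proof (Appendix~\ref{app:trap}) rules this out by counting. There are finitely many types of users, and each learner can fit its loyal types exactly. A type that nobody fits can pull at most one outside learner toward itself. Yet it remains unfitted only if all of its own learners have been pulled away. We arrange the preferences so that the unfitted types can never displace enough learners. The argument does not compare the strengths of the pulls, so the size of $\tau$ is irrelevant.

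By part 3, an entrant who knows the covariate distribution, all models and all shares has no guarantee in terms of $\epsilon$. A positive result therefore needs a further condition.

\section{The Value of Probing without Preferences}

\subsection{Share-Weighted Probing}

In Theorem~\ref{thm:trap}, most users of each learner lie on a single line. The following standard condition excludes this.

\begin{assumption}[Anti-concentration]\label{ass:anti}
Whenever $\sigma_v^2:=\E(x^\top v)^2>0$, the variable $x^\top v$ has a density bounded by $K/\sigma_v$.
\end{assumption}

Centered Gaussian covariates satisfy it with $K=1/\sqrt{2\pi}$. Centered log-concave covariates satisfy it with $K=1$, because a log-concave density on $\R$ with unit variance is at most $1$ \cite[Lemma~5.5]{LV}. Define
\[
H=\sum_{i=1}^mw_i^3,\qquad
\theta_{\mathrm{agg}}=\frac1H\sum_{i=1}^mw_i^3\,\theta_i .
\]
The index $H\in[m^{-2},1]$ is the cubic analogue of the Herfindahl index of market concentration. The pseudo-label $x^\top\theta_{\mathrm{agg}}$ costs one query to each rival.

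\begin{restatable}{theorem}{cubicthm}\label{thm:cubic}
Let Assumption~\ref{ass:anti} hold. For every $\tau\in[0,1]$, every stationary point satisfies
\[
\sum_{i=1}^mw_i^3\,\big(\Risk(\theta_i)-\epsilon\big)\le12K^2\epsilon .
\]
Consequently, both $\min_i\Risk(\theta_i)$ and $\Risk(\theta_{\mathrm{agg}})$ are at most $(1+12K^2/H)\,\epsilon$.
\end{restatable}

The proof is in Appendix~\ref{app:cubic}. In the terminology of \cite{NDRF}, this is a further scenario with accurate probing, with parameter $B=(1+12K^2/H)\epsilon$. It assumes nothing about the global accuracy of the peers.

\subsection{How Much Can Any Learner Recover?}

We now give learner~1 far more information than this rule uses. We also allow it $n$ \emph{audits}, which are independent triples $(x,y,\pi(z))$ from the full population.

\begin{definition}[Minimax risk]\label{def:minimax}
Fix $d$, $\tau$ and a vector $w$ of positive shares. Consider all pairs of a market and a stationary point $\Theta$ with $\cP_X=N(0,I_d)$, shares $w$ and $\epsilon\le1$. A procedure receives $d$, $\tau$, $w$, $\theta_1$, the entire measure $\cO_1(\Theta)$ and $n$ audits. It may randomize, and it outputs an arbitrary predictor $\hat h$.

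Let $\Vo_n$ be the infimum of all $v$ for which some procedure has $\Pr[\Risk(\hat h)\le v]\ge\frac34$ on every such pair. Define $\Vp_n$ in the same way for procedures that also receive $\Theta$.
\end{definition}

Knowing $\Theta$ is at least as informative as any number of probes. The normalization $\epsilon\le1$ only fixes the scale of the labels.

\begin{restatable}{theorem}{minimaxthm}\label{thm:minimax}
There are universal constants $c,C>0$ such that the following holds. Let $\tau\in[0,1]$, $w_1\le\frac12$, $n\ge0$ and $d\ge2n+m$, and put $\Lambda_n=w_1^{1+2/(n+1)}$. Then
\[
\frac{c}{(n+1)(H+\Lambda_n)}\le\Vp_n\le\frac{C(n+1)^2}{H+\Lambda_n},
\qquad
\frac{c}{(n+1)\Lambda_n}\le\Vo_n\le\frac{C(n+1)^2}{\Lambda_n}.
\]
If also $n\ge\log(1/w_1)$, then
\[
\frac{c}{H+w_1}\le\Vp_n\le\frac{C}{H+w_1},
\qquad
\frac{c}{w_1}\le\Vo_n\le\frac{C}{w_1}.
\]
\end{restatable}

Since $\Lambda_0=w_1^3\le H$, we obtain $\Vp_0\asymp1/H$. Share-weighted probing is thus minimax optimal up to a universal constant. The condition $w_1\le\frac12$ excludes only a learner whose own model already has risk $O(\epsilon)$ by Theorem~\ref{thm:cubic}.

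For fixed $n$, probing improves the order of the minimax risk exactly when $H\gg\Lambda_n$. It is therefore valuable to a small learner facing large rivals. Among equals it is worth much less, as Table~\ref{tab:equal} shows.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Number of audits & No probing & Unlimited probing\\
\midrule
$n=0$ & $m^3$ & $m^2$\\
$n=1$ & $m^2$ & $m^2$\\
Fixed $n\ge2$ & $m^{1+2/(n+1)}$ & $m^{1+2/(n+1)}$\\
$\log m\le n\le(d-m)/2$ & $m$ & $m$\\
\bottomrule
\end{tabular}
\caption{Order of the minimax risk, in units of $\epsilon$, for $m$ equal shares. Access to every rival model gives the same improvement as one audit. After that audit, it changes only the constant.}
\label{tab:equal}
\end{table}

The lower bound (Appendix~\ref{app:minimax}) hides the good model in the preferences. We fix all $m$ models in advance. Given a hidden vector $\beta$, each user is assigned to a learner whose prediction happens to be close to $x^\top\beta$, and that prediction becomes the label. The assignment can be made so that neither the shares nor the data of learner~1 depend on $\beta$. In these markets the preference-aware pseudo-labels of \cite{NDRF} are exactly correct. The entire loss is caused by not knowing the preferences.

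The upper bound explains why the first few audits are so effective. A fraction $w_1$ of a Gaussian population can be very thin in one direction, but not in many directions at once. The learner finds the thin directions from its own data and spends its audits on them.

\subsection{Do the Dynamics Reach the Worst Case?}

The hard states in Theorem~\ref{thm:minimax} are exact fits. They coincide with the specialist initialization of \cite[Definition~3]{NDRF}, and MSGD never leaves them. The next result shows that the order $m^2$ does not require a special initialization or a high dimension.

\begin{restatable}{theorem}{fanthm}\label{thm:fan}
Let Assumption~\ref{ass:steps} hold, let $\tau\in(0,1]$, and let $m\ge12$ be a multiple of $6$. There are a bounded covariate distribution on $\R^2$ and shares $w_i\asymp1/m$ with the following properties.
\begin{enumerate}
\item At any stationary point of any market with these covariates and shares, a fixed convex combination of the models has risk at most $3m^2\epsilon$.
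\item In one such market, every learner has risk at least $m^2\epsilon/64$.
\item Two such markets have the same stationary point, and every predictor has risk at least $m^2\epsilon/64$ in one of them.
\end{enumerate}
In the markets of parts 2 and 3, $\epsilon>0$, and MSGD converges almost surely to the unique stationary point from every initialization.
\end{restatable}

For part 3 we place the models at the vertices of a regular polygon. By the inscribed angle theorem, the lines joining them to any point of the circumscribed circle are equally spaced. This lets two opposite points of the circle play the role of the good model (Appendix~\ref{app:fan}).

\section{Discussion}

Some information beyond the models and their shares is necessary for the $O(\epsilon)$ guarantees of \cite{NDRF}. Without it, the best possible risk is unbounded for general covariates and of order $\epsilon/H$ for Gaussian ones.

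\paragraph{Remaining Gaps.}
Theorem~\ref{thm:minimax} is tight up to constants for bounded $n$ and for $n\ge\log(1/w_1)$. Between these ranges its bounds differ by $O(n^3)$, and we have not optimized its constants. Theorem~\ref{thm:trap} does not cover two learners with $\tau<\frac12$. Global convergence is proved for the planar markets only.

\paragraph{Scope of the Model.}
As in the example of \cite{NDRF}, labels in our constructions are noiseless within each group, so $(x,y)$ has no joint density. Our convergence proof needs neither a density nor bounded iterates. The lower bounds concern a fixed snapshot of the rivals, as offline probing does. They do not address a learner who perturbs the market and watches its rivals adapt. The analogous rates for cross-entropy remain open.

\appendix

\section{Convergence to the Trap}\label{app:trap}

\paragraph{Notation.}
A \emph{typed market} has finitely many types $j$, each with positive mass and a pair $(a_j,b_j)\in\R^d\times\R$. A user of type $j$ is $z=(sa_j,sb_j)$, where $s$ is uniform on $[1,2]$ and independent of the type. Thus $\E s^2=7/3$. For each type, we cut $[1,2]$ into finitely many intervals of positive length and assign a preferred learner to each. A type is an \emph{own} type of the learners that receive an interval, and is \emph{foreign} to the others. For a set $J$ of types, $N(J)$ denotes the set of learners with an own type in $J$.

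\subsection{A Counting Criterion}

\begin{lemma}\label{lem:count}
Let Assumption~\ref{ass:steps} hold and let $\tau>0$. Suppose that a typed market satisfies:
\begin{enumerate}
\item[(a)] For each learner $i$, the vectors $a_j$ of its own types span $\R^d$, and some $\bar\theta_i$ satisfies $a_j^\top\bar\theta_i=b_j$ for all of these types.
\item[(b)] No nonempty set $J$ of types admits an injection $\varphi:N(J)\to J$ with $\varphi(i)$ foreign to $i$ for every $i$.
\end{enumerate}
Then $\bar\Theta$ is the unique stationary point, and MSGD converges to it almost surely from every initialization.
\end{lemma}

\begin{proof}
Let $c_{ij}(\Theta)=\E[s^2\,\mathbf 1\{\text{the user has type $j$ and selects $i$}\}]$. The expected gradient of learner $i$ is
\[
F_i(\Theta)=2\sum_jc_{ij}(\Theta)\,(a_j^\top\theta_i-b_j)\,a_j .
\]
The set of loss minimizers depends only on the type, so the matrix $c(\Theta)$ takes finitely many values. If $j$ is an own type of $i$, then $c_{ij}>0$ because $\tau>0$. If $j$ is foreign to $i$ and $c_{ij}>0$, then $i$ is the loss minimizer of least index for $j$.

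\medskip\noindent\textbf{Step 1: If $F(\Theta^{(l)})\to0$, then $\Theta^{(l)}\to\bar\Theta$.}
It suffices to treat a subsequence on which $c(\Theta^{(l)})$ equals a fixed matrix $c$. By (a), each $F_i$ is then an invertible affine function of $\theta_i$. Hence $\Theta^{(l)}$ converges to a point $\Theta^\infty$ with
\begin{equation}\label{eq:limit}
\sum_jc_{ij}(a_j^\top\theta_i^\infty-b_j)a_j=0\qquad\text{for all }i.
\end{equation}
Let $J$ be the set of types that no $\theta_i^\infty$ fits exactly. Call learner $i$ \emph{displaced} if $c_{ij}>0$ for some $j\in J$ foreign to $i$.

Suppose that $i$ is not displaced, and let $j$ be a foreign type with $c_{ij}>0$. Then $j\notin J$. Learner $i$ minimizes the loss of $j$ along the sequence, so $\theta_i^\infty$ fits $j$ exactly. Only own types therefore contribute to \eqref{eq:limit}, and (a) gives $\theta_i^\infty=\bar\theta_i$.

If $i\in N(J)$, then $\bar\theta_i$ fits a type in $J$. Thus $\theta_i^\infty\ne\bar\theta_i$, and $i$ is displaced by some type $\varphi(i)\in J$. Each type selects at most one foreign learner, so $\varphi$ is injective. By (b), $J$ is empty. No learner is then displaced, and $\Theta^\infty=\bar\Theta$.

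The exact fit $\bar\Theta$ is stationary. Applying this step to constant sequences shows that no other point is.

\medskip\noindent\textbf{Step 2: Descent.}
Let $\|x\|\le R$. Keeping the users' choices fixed while changing the models can only overestimate $f$. Therefore
\[
f(\Theta+\Delta)\le\sum_i\E_{\cO_i(\Theta)}\ell(z;\theta_i+\Delta_i)
\le f(\Theta)+\langle F(\Theta),\Delta\rangle+R^2\|\Delta\|^2 .
\]
Since $\|\nabla\ell\|^2\le4R^2\ell$, the stochastic gradient has second moment at most $4R^2f(\Theta)$. With $\mathcal F_t$ denoting the history before round $t$,
\[
\E[f(\Theta^{t+1})\mid\mathcal F_t]\le(1+4R^4\eta_t^2)f(\Theta^t)-\eta_t\|F(\Theta^t)\|^2 .
\]
We use the Robbins--Siegmund theorem \cite{RS}: if nonnegative adapted sequences satisfy $\E[X_{t+1}\mid\mathcal F_t]\le(1+\gamma_t)X_t-Y_t$ with $\sum\gamma_t<\infty$, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

Thus $f(\Theta^t)$ converges and, as $\sum\eta_t=\infty$, we have $F(\Theta^t)\to0$ along a subsequence. Step 1 and the continuity of $f$ identify the limit as $f(\bar\Theta)=0$. Finally, $f(\Theta)\ge\tau\E\ell(z;\theta_{\pi(z)})$, which by (a) is a positive definite quadratic form in $\Theta-\bar\Theta$. Hence $\Theta^t\to\bar\Theta$.
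\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}
\trapthm*
\begin{proof}
Put $D=2\sqrt\Gamma$ and $\delta=3\epsilon_0/(28\Gamma)<\frac12$. Take three types with
\[
a_1=(1,0),\qquad a_2=(0,1),\qquad a_3=(1,1)
\]
and masses $\frac{1-\delta}2,\frac{1-\delta}2,\delta$. Split the learners into groups $I$ and $I'$ with $|I|\ge2$ and $|I'|\ge1$. Each type is divided equally among its own learners, as specified below.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $(b_1,b_2,b_3)$ & Own types of $I$ & Own types of $I'$\\
\midrule
First market & $(0,0,D)$ & $1,3$ & $2,3$\\
Second market & $(D,D,D)$ & $2,3$ & $1,3$\\
\bottomrule
\end{tabular}
\end{center}
In both markets, (a) holds with $\bar\theta_i=(0,D)$ on $I$ and $\bar\theta_i=(D,0)$ on $I'$. The covariate distributions and the shares at $\bar\Theta$ also agree.

We check (b) in the first market; the second is symmetric. If $J$ contains type 1 or 3, then $I\subseteq N(J)$. The only type foreign to the learners in $I$ is type 2, and $|I|\ge2$, so there is no injection. Otherwise $J=\{2\}$, which contains no type foreign to the learners in $N(J)=I'$. Lemma~\ref{lem:count} gives part 1.

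The model $(0,0)$ in the first market, and $(D,D)$ in the second, has risk $\frac73\delta D^2=\epsilon_0$. Each $\bar\theta_i$ has error of magnitude $sD$ on one of the first two types, so its risk is $\frac76(1-\delta)D^2\ge\Gamma$. On those two types, the labels of the two markets differ by $sD$. The two risks of any predictor therefore sum to at least $\frac76(1-\delta)D^2\ge2\Gamma$.
\end{proof}

\section{Share-Weighted Probing: Performance Guarantee}\label{app:cubic}
\cubicthm*
\begin{proof}
Expand $(y-x^\top\theta^\star)^2$ around $\theta_i$ under $\cO_i$. The cross term vanishes by \eqref{eq:stat}. Summing over $i$ gives
\begin{equation}\label{eq:budget}
\epsilon=f(\Theta)+\sum_i\E_{\cO_i}\big(x^\top(\theta_i-\theta^\star)\big)^2 .
\end{equation}
Let $X=x^\top(\theta_i-\theta^\star)$ and $\sigma^2=\E X^2=\Risk(\theta_i)-\epsilon$. If $\sigma>0$, then $\cO_i\le\cP$ implies $\cO_i(|X|>t)\ge w_i-2Kt/\sigma$. Hence
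\[
\E_{\cO_i}X^2\ge\int_0^{w_i\sigma/(2K)}2t\Big(w_i-\frac{2Kt}{\sigma}\Big)dt=\frac{w_i^3\sigma^2}{12K^2}.
\]
Substituting into \eqref{eq:budget} proves the inequality. Both $\min_i\Risk(\theta_i)$ and, by convexity, $\Risk(\theta_{\mathrm{agg}})$ are at most $H^{-1}\sum_iw_i^3\Risk(\theta_i)$.
\end{proof}

\section{The Minimax Risk}\label{app:minimax}
\minimaxthm*

\paragraph{Notation.}
Let $\phi$ and $Q$ be the standard normal density and upper tail. For $G\sim N(0,I_j)$, any $v\in\R^j$ and any $t>0$,
\begin{equation}\label{eq:ball}
\Pr\big[\|G-v\|^2\le jt\big]\le(et)^{j/2}.
\end{equation}
Indeed, the density is at least $(2\pi e)^{-j/2}$ on the centered ball of radius $\sqrt j$, so that ball has volume at most $(2\pi e)^{j/2}$. Rescale the ball and use the upper bound $(2\pi)^{-j/2}$ on the density.

\subsection{The Hard Markets}

Fix $k\ge1$ with $k+m-1\le d$. Let $u\in\R^k$ consist of the first $k$ coordinates of $x$, and call the next $m-1$ coordinates $g_2,\dots,g_m$. We identify $\beta\in\R^k$ with the model $x\mapsto u^\top\beta$. Choose $t_0$ so that $S=\{\|u\|^2\le kt_0\}$ has probability $w_1$. Put $q_j=w_j/(1-w_1)$ for $j\ge2$.

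In both examples below, $\theta_1=0$, the users in $S$ prefer learner~1, and every label is $y=x^\top\theta_{\pi(x)}$. Thus $\Theta$ is an exact fit.

\begin{example}[Without probing]\label{ex:own}
Let $\theta_j=\beta$ for $j\ge2$. Outside $S$, assign preferences by cutting the range of $g_2$ into fixed intervals of probabilities $q_2,\dots,q_m$.
\end{example}

\begin{example}[With probing]\label{ex:probe}
For $j\ge2$, let $\theta_j$ be the model $x\mapsto g_j$. Put
\[
a=u^\top\beta,\qquad D_j=|g_j-a|,\qquad T_j=-\log\big(Q(D_j-a)+Q(D_j+a)\big).
\]
Outside $S$, let $\pi(x)=\arg\min_{j\ge2}T_j/q_j$, with ties going to the least index.
\end{example}

\begin{lemma}\label{lem:hard}
In both examples the shares equal $w$, and $\cO_1(\Theta)$ does not depend on $\beta$. If $\|\beta\|\le\frac12$, then $\Risk(\beta)\le\epsilon_k$, where
\[
\epsilon_k=2w_1^{1+2/k}\ \text{ in Example~\ref{ex:own}},\qquad
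\epsilon_k=2w_1^{1+2/k}+144H\ \text{ in Example~\ref{ex:probe}}.
\]
\end{lemma}

\begin{proof}
The measure $\cO_1$ is the law of $(x,0)$ restricted to $S$, which does not involve $\beta$.

\medskip\noindent\textit{Users in $S$.}
Let $t_1=\min(t_0,1)$. Conditioning on $S$ can only lower the mean of $\|u\|^2$, so $\E[\|u\|^2\mid S]\le kt_1$. The Gaussian density decreases along rays. A change of scale and Markov's inequality therefore give
\[
w_1\ge\Pr[\|u\|^2\le kt_1]\ge(t_1/2)^{k/2}\Pr[\|u\|^2\le2k]\ge\tfrac12(t_1/2)^{k/2}.
\]
Thus $t_1\le8w_1^{2/k}$. For $\|\beta\|\le\frac12$, rotation invariance yields
\[
\E[(u^\top\beta)^2\mathbf 1_S]\le\|\beta\|^2w_1t_1\le2w_1^{1+2/k}.
\]
This settles Example~\ref{ex:own}, where $\beta$ has zero loss outside $S$.

\medskip\noindent\textit{Shares in Example~\ref{ex:probe}.}
Condition on a value of $u$ outside $S$. The $D_j$ are independent, with survival function $Q(t-a)+Q(t+a)$. Hence the $T_j$ are independent standard exponentials. The variables $T_j/q_j$ have rates $q_j$, which sum to one. Their minimum is therefore a standard exponential, independent of the minimizing index, and that index is $j$ with probability $q_j$. It follows that the shares are $w$, and that
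\begin{equation}\label{eq:race}
\E[T_{\pi(x)}^2\mid u]=2\sum_{j\ge2}q_j^3\le16H .
\end{equation}

\noindent\textit{Users outside $S$.}
We have $T_j=\int_0^{D_j}\rho(t)\,dt$ for the hazard rate
\[
\rho(t)=\frac{\phi(t-a)+\phi(t+a)}{Q(t-a)+Q(t+a)} .
\]
For $t\le|a|$, the numerator is at least $\phi(a)$ and the denominator is at most $1$. For $t>|a|$, the bound $Q(r)\le\sqrt{\pi/2}\,\phi(r)$ for $r\ge0$ gives $\rho(t)\ge\sqrt{2/\pi}\ge\phi(a)$. Hence $D_j\le T_j/\phi(a)$.

Outside $S$, the loss of $\beta$ is $D_{\pi(x)}^2$. Since $a\sim N(0,\|\beta\|^2)$, equation \eqref{eq:race} gives, for $\|\beta\|\le\frac12$,
\[
\E[D_{\pi(x)}^2\mathbf 1_{S^c}]\le16H\cdot2\pi\,\E e^{a^2}
=\frac{32\pi H}{\sqrt{1-2\|\beta\|^2}}\le144H. \qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds}

Let $V$ denote $\Vo_n$ when using Example~\ref{ex:own}, and $\Vp_n$ when using Example~\ref{ex:probe}.

\medskip\noindent\textbf{A constant bound.}
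Let $\theta_i=(i\gamma,0,\dots,0)$ for some $\gamma>0$. Draw $I\sim w$ independently of $x$, and set $y=x^\top\theta_I$. The pair $(x,y)$ determines $I$ almost surely, so we may set $\pi(z)=I$. This is an exact fit with shares $w$, and we choose $\gamma$ so that $\epsilon=1$. Since $\E[y\mid x]$ is linear, every predictor has risk at least $1$. Thus $V\ge1$.

\medskip\noindent\textbf{The hidden vector.}
Take $k>n$, and draw $\beta\sim N(0,\sigma^2I_k)$ with $\sigma^2=1/(40k)$. By Markov's inequality, $\Pr[\|\beta\|>\frac12]\le0.1$.

Apart from the audits, the input of the procedure does not depend on $\beta$. In Example~\ref{ex:probe}, this input includes $\Theta$. An audit with covariate $x^q$ depends on $\beta$ only through $(u^q)^\top\beta$. Condition on the audit covariates, these $n$ inner products and the random seed of the procedure. This fixes $\hat h$. The component of $\beta$ orthogonal to $u^1,\dots,u^n$ is still Gaussian with covariance $\sigma^2I$ on a space of dimension $k-n$.

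We may assume that $\hat h$ is square integrable, since otherwise its risk is infinite. Let $b=\E_x[\hat h(x)u]$. Applying \eqref{eq:ball} on the orthogonal space gives
\[
\Pr\big[\|b-\beta\|^2\le\sigma^2(k-n)/16\big]\le\sqrt e/4<0.42 .
\]
So, with probability at least $0.48$, we have both $\|\beta\|\le\frac12$ and
\begin{equation}\label{eq:far}
\|b-\beta\|^2\ge\frac{1-n/k}{640}.
\end{equation}
In particular, \eqref{eq:far} has probability at least $0.48>\frac14$ for some fixed $\beta$ with $\|\beta\|\le\frac12$.

\medskip\noindent\textbf{From estimation to risk.}
The function $u^\top b$ is the orthogonal projection of $\hat h$ onto the linear functions of $u$. The triangle inequality and Lemma~\ref{lem:hard} give
\[
\sqrt{\Risk(\hat h)}\ge\|\hat h-u^\top\beta\|_{L^2(\cP_X)}-\sqrt{\Risk(\beta)}\ge\|b-\beta\|-\sqrt{\epsilon_k}.
\]
This holds for every procedure. Dividing all labels and parameters by $\sqrt{\epsilon_k}$ puts the markets with $\|\beta\|\le\frac12$ in the class of Definition~\ref{def:minimax}. Writing $Z=(1-n/k)/(640\epsilon_k)$, we conclude that
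\[
V\ge\max\big\{1,(\sqrt Z-1)_+^2\big\}\ge Z/4 .
\]
Taking $k=n+1$ proves the first pair of lower bounds. For the second pair, take $k=2n+1$ and use $1-n/k\ge\frac12$ and $w_1^{1+2/k}\le w_1$. Both choices satisfy $k+m-1\le d$. \qed

\begin{remark}[Bounded covariates]
The lower bounds also hold for the uniform distribution on the ball of radius $\sqrt{d+2}$, which has identity covariance. Let $x\mapsto\kappa(\|x\|)x$ be the increasing radial map that carries $N(0,I_d)$ to this distribution. By \eqref{eq:ball},
\[
\Big(\frac{\kappa(r)^2r^2}{d+2}\Big)^{d/2}=\Pr[\|x\|\le r]\le\Big(\frac{er^2}{d}\Big)^{d/2},
\]
so $\kappa^2\le2e$. Multiply each user $(x,y)$ by $\kappa(\|x\|)$ and keep the preferences. Exact fits and shares are preserved, and $\Risk(\beta)$ grows by a factor of at most $2e$. The rest of the proof is unchanged. By Theorem~\ref{thm:cubic}, the rate $1/H$ is thus tight for these bounded covariates as well.
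\end{remark}

\subsection{Proof of the Upper Bounds}

\noindent\textbf{Few directions are thin.}
Let $\lambda_1\le\dots\le\lambda_d\le1$ be the eigenvalues of the known matrix $A=\E_{\cO_1}[xx^\top]$. Let $\Pi$ project onto its first $j$ eigenvectors, and put $t=(w_1/2)^{2/j}/e$. By \eqref{eq:ball}, the event $\|\Pi x\|^2>jt$ has $\cO_1$-measure at least $w_1/2$. Hence
\begin{equation}\label{eq:eig}
\lambda_j\ge\frac1j\,\E_{\cO_1}\|\Pi x\|^2\ge\frac{w_1t}2\ge\frac{w_1^{1+2/j}}{8e}.
\end{equation}

\noindent\textbf{The estimator.}
Fix $0\le k\le n$, and let the columns of $U\in\R^{d\times k}$ be the first $k$ eigenvectors. Regress the audit residuals $y^q-(x^q)^\top\theta_1$ on $U^\top x^q$ by least squares, obtaining $\hat\gamma$. Output $\hat\theta=\theta_1+U\hat\gamma$. For $k=0$, output $\theta_1$.

Write $\theta^\star-\theta_1=U\gamma+v$ with $U^\top v=0$. By \eqref{eq:budget}, $(\theta^\star-\theta_1)^\top A(\theta^\star-\theta_1)\le1$, so $\|v\|^2\le1/\lambda_{k+1}$. The vector of audit residuals is $X\gamma+\xi$, where $X$ is an $n\times k$ standard Gaussian matrix and $\xi_q=y^q-(x^q)^\top(\theta^\star-v)$. We have
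\[
\nu:=\Risk(\theta^\star-v)=\epsilon+\|v\|^2\le\frac2{\lambda_{k+1}},
\qquad \E\xi_q^2=\nu,\qquad
\Risk(\hat\theta)=\nu+\|X^+\xi\|^2,
\]
where $X^+$ is the pseudoinverse and the last term is absent for $k=0$.

\medskip\noindent\textbf{The estimation error.}
For $2\le k\le n$ and $r\ge1$, Proposition~A.3 of \cite{HMT} implies
\[
\Pr\Big[\|X^+\|\ge\frac{re\sqrt n}{n-k+1}\Big]\le r^{-(n-k+1)} .
\]
For $k=1$, the same bound follows from \eqref{eq:ball}. Take $r=8$. Markov's inequality also gives $\|\xi\|^2\le8n\nu$ with probability at least $\frac78$. A union bound, which needs no independence between $X$ and $\xi$, shows that with probability at least $\frac34$,
\[
\Risk(\hat\theta)\le\Big(1+\frac{512e^2n^2}{(n-k+1)^2}\Big)\frac{16e}{w_1^{1+2/(k+1)}} .
\]
Here we used \eqref{eq:eig} with $j=k+1$.

Taking $k=n$ gives $\Vo_n\le C(n+1)^2/\Lambda_n$. If $n\ge\log(1/w_1)$, take $k=\lceil n/2\rceil$. Then $n-k+1\ge n/2$ and $w_1^{-2/(k+1)}\le e^4$, so $\Vo_n\le C/w_1$.

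Finally, Theorem~\ref{thm:cubic} gives $\Vp_n\le1+6/(\pi H)\le3/H$. Combining this with $\Vp_n\le\Vo_n$ proves both upper bounds on $\Vp_n$. \qed

\section{The Planar Markets}\label{app:fan}
\fanthm*
\begin{proof}
Put $L=m/3$, which is even. Let $\delta=\pi/(4L)$, let $\psi_l=\pi l/L$ for $0\le l<L$, and write $\omega(\psi)=(\cos\psi,\sin\psi)$. We use $2L$ types $(l,\pm)$ of equal mass, with
\[
a_{l,\pm}=\omega(\psi_l\pm\delta+\pi/2).
\]
They span $2L$ equally spaced lines, so $\E xx^\top=\frac76I$. Attach three learners to each $l$, and divide both types $(l,\pm)$ among them in the proportions $\frac34,\frac18,\frac18$. The prescribed shares are $\frac3{4L},\frac1{8L},\frac1{8L}$.

\medskip\noindent\textbf{Part 1.}
For a unit vector $v$, at most one type has $|a^\top v|<\sin\delta$, and its mass is $1/(2L)$. A learner of share $3/(4L)$ therefore has $\E_{\cO_i}(x^\top v)^2\ge\sin^2\delta/(4L)$. By \eqref{eq:budget}, the average of $\|\theta_i-\theta^\star\|^2$ over these $L$ learners is at most $4\epsilon/\sin^2\delta\le16L^2\epsilon$. Their mean has risk at most $(1+\frac76\cdot16L^2)\epsilon\le3m^2\epsilon$.

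\medskip\noindent\textbf{Labels and convergence.}
Given $\beta\in\R^2$ and real numbers $r_l$, put
\[
p_l=\beta+r_l\,\omega(\psi_l),\qquad b_{l,\pm}=a_{l,\pm}^\top p_l .
\]
Condition (a) of Lemma~\ref{lem:count} holds with $\bar\theta_i=p_l$ for the learners attached to $l$. Condition (b) holds because $|N(J)|\ge\frac32|J|$. The lemma gives uniqueness and convergence, and the shares at the exact fit $\bar\Theta$ are the prescribed ones. Moreover,
\[
\epsilon\le\Risk(\beta)=\frac73\sin^2\delta\cdot\frac1L\sum_lr_l^2 ,
\]
and $\epsilon>0$ unless all $p_l$ coincide. We will use the fact that, for $m\ge12$,
\begin{equation}\label{eq:numeric}
\frac1{2\sin\delta}-1\ge\frac{2m}{3\pi}-1\ge\frac m8 .
\end{equation}

\noindent\textbf{Part 2.}
Take $\beta=0$ and all $r_l=1$. The triangle inequality and \eqref{eq:numeric} give
\[
\sqrt{\Risk(p_l)}\ge\sqrt{7/6}-\sqrt{\Risk(\beta)}
=\Big(\frac1{\sqrt2\sin\delta}-1\Big)\sqrt{\Risk(\beta)}\ge\frac m8\sqrt\epsilon .
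\]

\noindent\textbf{Part 3.}
Define two markets by $\beta^\pm=(\pm1,0)$ and $r_l^\pm=\mp2\cos\psi_l$. Then $p_l^\pm=\mp\omega(2\psi_l)$. In the second market, attach the learners of group $l$ to the index $l+L/2$ modulo $L$ instead. The two stationary points then coincide.

In both markets, the average of $r_l^2$ is $2$, so $\Risk^\pm(\beta^\pm)=\epsilon_0:=\frac{14}3\sin^2\delta$. The predictors $\beta^+$ and $\beta^-$ are at distance $2\sqrt{7/6}$ in $L^2(\cP_X)$. Any $h$ is at distance at least $\sqrt{7/6}$ from one of them. In the corresponding market,
\[
\sqrt{\Risk(h)}\ge\sqrt{7/6}-\sqrt{\epsilon_0}
=\Big(\frac1{2\sin\delta}-1\Big)\sqrt{\epsilon_0}\ge\frac m8\sqrt\epsilon . \qedhere
\]
\end{proof}

\end{document}
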